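# VALUE, PROPAGATION, OUTPUT: A DIRECT PROOF OF THE MULTI-HEAD FORM OF SHEAF DIFFUSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A linear sheaf diffusion layer combines a stalk map, a propagation operator and a channel map. The main theorem of the SheaFormer paper (Anonymous, 2026) rewrites this layer as a sum over pairs of stalk coordinates, which for diagonal sheaves has the form of multi-head attention. The original proof fuses the stalk and channel maps by vectorization, separates them again by Kronecker algebra, and invokes a direct-sum decomposition for the diagonal case. We prove the full theorem without these steps. If the stalk map is applied first and the channel map last, the three factors of the layer are already the value, propagation and output stages of attention. The diagonal case holds because sums of products of diagonal matrices are diagonal. The proof uses only the definition of the matrix product.

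## 1 INTRODUCTION AND PREVIOUS WORKS

Sheaf Neural Networks (Hansen & Gebhart, 2020; Bodnar et al., 2022) attach a vector space, called a *stalk*, to each node and let neighbors communicate through matrices. Mule et al. (2026) carry this construction over to directed hypergraphs.

Several works relate layers of this kind to the multi-head attention (MHA) of Vaswani et al. (2017). Andreoli (2019) shows by a dimension count that every linear map on node features is a sum of terms of the form $AX\Theta$. That argument uses one term per pair of nodes and does not identify value and output maps. Bourgerie et al. (2026) draw an informal analogy between stalk coordinates and heads. Lin et al. (2026) go in the reverse direction, expressing MHA as a connection walk by means of vectorization and Kronecker products.

The closest work is Anonymous (2026), hereafter the *source paper*. Its Theorem 1 gives the exact multi-head form of a sheaf layer, and its proof is the only earlier one we know. The theorem and the stream notation are due to that paper. Our contributions concern the proof:

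1. We derive the general decomposition by applying the three factors of the layer one at a time, with no vectorization identity and no mixed-product rule.
2. We read the diagonal case off a single block of the sheaf operator, with no auxiliary proposition.

The ingredients are familiar. Viewing concatenated heads as a sum follows Elhage et al. (2021). Bodnar et al. (2022, Section 3.2) observe that a diagonal sheaf on a graph consists of independent one-dimensional sheaves. The source paper itself records the streamwise action of the propagation operator (its Eq. 5) and, in commenting on its theorem, the formula for the value streams. Our observation is that, with the product suitably bracketed, such definitional facts make up the entire proof. We verify each of them where it is used.

## 2 PRELIMINARIES

**Signals and streams.** Let there be $n$ nodes, with stalks of dimension $d$. The rows of a signal $X\in\mathbb C^{nd\times c}$ are indexed by the pairs $(i,p)\in[n]\times[d]$, listed node by node, and $X_{(i,p)}$ denotes one row. The *stream* $X^p\in\mathbb C^{n\times c}$ has $i$-th row $X_{(i,p)}$. The *stream representation* is
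$$\widehat X=[X^1\ \cdots\ X^d]\in\mathbb C^{n\times dc}.$$
An operator $\Omega\in\mathbb C^{nd\times nd}$ has *node blocks* $\Omega_{ij}\in\mathbb C^{d\times d}$ and *stream blocks* $\Omega^{ps}\in\mathbb C^{n\times n}$, defined by
$$(\Omega_{ij})_{ps}=\Omega_{(i,p),(j,s)}=(\Omega^{ps})_{ij}.\tag{1}$$
The matrix $[\Omega^{ps}]_{p,s\in[d]}$ is the stream-major view $\Pi\Omega\Pi^\top$ of the source paper, where the permutation $\Pi$ lists the pairs stream by stream. We write $\top$ for the transpose and $*$ for the conjugate transpose.

**The sheaf layer.** Given a stalk map $W_1\in\mathbb C^{d\times d}$ and a channel map $W_2\in\mathbb C^{c\times c'}$, the linear layer is
$$Z=\Omega(I_n\otimes W_1)XW_2.\tag{2}$$
Here $A\otimes M$ is the block matrix $[A_{ab}M]$, so $I_n\otimes W_1$ applies $W_1$ at each node. Nothing about $\otimes$ beyond this definition will be needed.

**The directed sheaf operator.** Consider a directed hypergraph on $[n]$, with a restriction map $F_{i\lhd e}\in\mathbb R^{d\times d}$ for each node $i$ of each hyperedge $e$, and fix a charge $q\in\mathbb R$. The phase $S^{(q)}_{i\lhd e}$ is $1$ on the head of $e$ and $\exp(-2\pi\mathbf i q)$ on its tail. The signless sheaf operator of Mule et al. (2026) is $Q_{\vec{\mathcal F}}=B^*B$, where $B$ has the $d\times d$ blocks
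$$B_{ei}=\begin{cases}|e|^{-1/2}S^{(q)}_{i\lhd e}F_{i\lhd e},& i\in e,\\ 0,& i\notin e.\end{cases}\tag{3}$$

**Multi-head attention.** On a token matrix $T$, MHA returns $\sum_h A^hTW^h_{\rm val}W^h_{\rm out}$ (Elhage et al., 2021). Head $h$ forms values with $W^h_{\rm val}$, propagates them with the attention matrix $A^h$, and writes the result with $W^h_{\rm out}$.

## 3 THE SHEAF LAYER IN THREE STAGES

This section states the theorem and explains where the simplification comes from. The complete proof is in Appendix A.

**Value and output maps.** Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis of $\mathbb C^d$. Written out, the two maps of the source paper are a block column and a block row:
$$W^s_{\rm val}=(W_1^\top\mathbf e_s)\otimes I_c=\begin{bmatrix}(W_1)_{s1}I_c\\ \vdots\\ (W_1)_{sd}I_c\end{bmatrix},\qquad W^p_{\rm out}=\mathbf e_p^\top\otimes W_2=[\,0\ \cdots\ W_2\ \cdots\ 0\,],\tag{4}$$
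with $W_2$ in position $p$. Their sizes are $dc\times c$ and $c\times dc'$.

**Theorem 1** (Anonymous, 2026, Theorem 1). *For all $\Omega$, $W_1$, $W_2$ and $X$, the output of Eq. 2 satisfies*
$$\widehat Z=\sum_{p=1}^d\sum_{s=1}^d\Omega^{ps}\widehat XW^s_{\rm val}W^p_{\rm out}.\tag{5}$$
*When $\Omega^{ps}=0$ for all $p\ne s$, it satisfies*
$$\widehat Z=\sum_{p=1}^d\Omega^{pp}\widehat XW^p_{\rm val}W^p_{\rm out}.\tag{6}$$
*The operator $\Omega=Q_{\vec{\mathcal F}}$ meets this condition if every restriction map is diagonal.*

Since the identity holds for every pair $(\Omega,X)$, it also covers operators computed from the signal.

**The order of evaluation.** The original proof and ours bracket Eq. 2 differently:
$$\text{original: }\ \Omega\,\big[(I_n\otimes W_1)XW_2\big],\qquad\quad\text{here: }\ \big[\Omega\,[(I_n\otimes W_1)X]\big]\,W_2.$$
The original bracketing applies $W_1$ and $W_2$ together. A vectorization identity (Henderson & Searle, 1981) turns their joint action into $W_1^\top\otimes W_2$, and selector matrices $\mathbf e_s\mathbf e_p^\top\otimes I_{c'}$ route the streams. In Eq. 5, however, $W_1$ belongs to the value map and $W_2$ to the output map. Two uses of the mixed-product rule are then spent separating them (Eqs. 49–51 of the source paper).

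Our bracketing never joins the two maps. Multiplying by $I_n\otimes W_1$ forms the values, multiplying by $\Omega$ propagates them, and multiplying by $W_2$ writes the output. Thus the sheaf layer and the multi-head sum agree at every intermediate stage, which also explains why the maps in Eq. 4 have the shape they do.

**The diagonal case.** The source paper obtains the last assertion from its Proposition 1, which permutes the hyperedge coordinates as well and splits the boundary operator into a direct sum. By Eq. 1, the condition $\Omega^{ps}=0$ for $p\neq s$ says exactly that every node block $\Omega_{ij}$ is diagonal. For $Q_{\vec{\mathcal F}}$ this can be seen in the original coordinates.

The same test covers the Laplacian and the normalized operators. For diagonal restriction maps, the degree matrix $D$, whose diagonal blocks are $\sum_{e\ni i}F_{i\lhd e}^\top F_{i\lhd e}$, is diagonal. Hence $L_{\vec{\mathcal F}}=D-Q_{\vec{\mathcal F}}$ has diagonal node blocks. So do $D^{-1/2}Q_{\vec{\mathcal F}}D^{-1/2}$ and $D^{-1/2}L_{\vec{\mathcal F}}D^{-1/2}$ when $D\succ0$, and Eq. 6 holds for all three.

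## 4 CONCLUSIONS

The multi-head form of a sheaf layer results from evaluating its three factors in the order in which attention evaluates its own. This proves the main theorem of the source paper with the same hypotheses and the same value and output maps. The original proof was already short and elementary. The gain is that the vectorization identity, both uses of the mixed-product rule and the auxiliary proposition are removed, and no other tool takes their place. We do not treat Theorems 2–4 of the source paper, which concern the normalization and restriction maps of the SheaFormer architecture.

## REPRODUCIBILITY STATEMENT

The proof in Appendix A depends only on Eqs. 1–4 and invokes no cited result. There are no experiments.

## THE USE OF LARGE LANGUAGE MODELS

A large language model wrote this note, including its proof.

## A PROOFS

**Theorem 1.** *For all $\Omega$, $W_1$, $W_2$ and $X$, the output of Eq. 2 satisfies $\widehat Z=\sum_{p,s}\Omega^{ps}\widehat XW^s_{\rm val}W^p_{\rm out}$. When $\Omega^{ps}=0$ for all $p\ne s$, it satisfies $\widehat Z=\sum_p\Omega^{pp}\widehat XW^p_{\rm val}W^p_{\rm out}$. The operator $\Omega=Q_{\vec{\mathcal F}}$ meets this condition if every restriction map is diagonal.*

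*Proof of Theorem 1.* Put $V=(I_n\otimes W_1)X$ and $Y=\Omega V$, so that $Z=YW_2$. The left column below gives one row of each product. Stacking these rows over $i$, and using the definitions in Eqs. 1 and 4, gives the right column:
$$\begin{aligned}
V_{(i,s)}&=\sum_r (W_1)_{sr}X_{(i,r)}, &\qquad V^s&=\sum_r (W_1)_{sr}X^r=\widehat XW^s_{\rm val},\\
Y_{(i,p)}&=\sum_{s,j}\Omega_{(i,p),(j,s)}V_{(j,s)}, &\qquad Y^p&=\sum_s\Omega^{ps}V^s,\\
Z_{(i,p)}&=Y_{(i,p)}W_2, &\qquad \widehat Z&=[Y^1W_2\ \cdots\ Y^dW_2]=\sum_pY^pW^p_{\rm out}.
\end{aligned}$$
Substituting each line into the next yields Eq. 5, and dropping the zero terms yields Eq. 6.

If the restriction maps are diagonal, then so is every $B_{ei}$ by Eq. 3, and hence so is $(Q_{\vec{\mathcal F}})_{ij}=\sum_e(B_{ei})^*B_{ej}$. By Eq. 1, $Q_{\vec{\mathcal F}}^{ps}=0$ for $p\ne s$. ∎
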